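# Near-Optimal Information Gathering via Imitation under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—An information gathering policy visits $T$ of $n$ sensing locations in a world it cannot see. Choudhury et al. showed that a policy trained on clairvoyant one-step rewards earns a $1-1/e$ fraction of the optimal utility, up to a learning error, if the utility is adaptive submodular. This condition can fail as soon as the robot is unsure which kind of environment it is in, and their policy can then earn an arbitrarily small fraction.

We extend the guarantee to every prior, for submodular utilities whose rewards the robot observes, with the same labels and the same budget. A randomized policy attains the ratio $1-1/e-\eta$ with an additive loss of $2Rn\mathcal I/(\eta T)$, where $R$ bounds one reward. The quantity $\mathcal I$ is zero under adaptive submodularity, at most $\log K$ for a mixture of $K$ adaptive submodular priors, and at most the dual total correlation of the measurements for a general prior. For mixtures we prove a matching lower bound. The result is also stronger in the original setting: the square-loss term falls by a factor of order $\sqrt T$, which is optimal, and under log loss the number of labels does not depend on $T$.

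## I. Introduction

Imitation learning trains a sensing policy without computing a posterior over world maps. Each training world is known, so the reward of any sensing location can be computed there. A regressor then learns to predict this reward from the robot's history.

Choudhury et al. [1, Theorem 3] gave a near-optimality guarantee for this scheme. Suppose the utility is adaptive monotone and adaptive submodular. After $N$ iterations of AggreVaTe [2] with $m$ examples each, with probability $1-\delta$,

$$
J(\hat\pi)\ge\Big(1-\frac1e\Big)J^*-2T\sqrt{n\Big(\varepsilon_{\rm class}+\varepsilon_{\rm reg}+O\Big(\sqrt{\tfrac{\log(1/\delta)}{Nm}}\Big)\Big)}-O\Big(\frac{RT\log T}{N}\Big).\tag{1}
$$

Here $J^*$ is the optimal value, and $\varepsilon_{\rm class},\varepsilon_{\rm reg}$ are the approximation error and average regret of the regressor. Adaptive submodularity says that no observation ever makes a location look more promising. This leads to the following question.

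> What can imitation guarantee when finding something in one place is a reason to look in another?

### A. Motivation

Consider $K\ge2$ equally likely environment types and blocks $B_0,\dots,B_K$ of $T$ locations each. In type $\theta$, each location of $B_\theta$ pays $1$, each location of $B_0$ pays $2/K$, and the rest pay nothing. Rewards add up, and a visit reveals its reward.

Probing one location per block gives $J^*\ge T-K$. The policy of [1], even with a perfect regressor, never leaves $B_0$ and earns $2T/K$. So (1) does not extend to mixtures, although each type on its own is as simple as possible. On this example our policy, with a perfect regressor, earns at least $(1-1/e-\eta)T-2(K+1)(\log K)/\eta$.

### B. Key Idea

If the optimal policy can find rewards that the learner does not expect, then a better informed oracle disagrees with the learner about some locations. A learner that visits every location with suitable probability runs into these disagreements. Each one reveals information, and the total information available is bounded.

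The greedy analysis only requires matching the average of the $T$ best locations. We can therefore cap every probability at $1/T$ and explore at a cost of order $n/T$ visits per nat. The same cap limits the damage done by regression errors.

### C. Contributions

1. We introduce informed oracles, including one that sees every measurement except the one it predicts, and bound their disagreement with the learner (Section IV).
2. We prove a guarantee that covers arbitrary priors and sharpens (1) under its own hypotheses (Theorem 1, Section V).
3. We derive a label bound with no dependence on $T$. When training worlds are tagged by type, we obtain an exploration cost with no dependence on $n$ or $T$ (Section V-C).
4. We show that the information term and the square-loss term are optimal up to constants (Section VI).

## II. Background

### A. Informative Path Planning with Hidden Worlds

The ratio $1-1/e$ is due to Asadpour and Nazerzadeh [3] for independent measurements and to Golovin and Krause [4] under adaptive submodularity. Beyond these cases, Fujii and Sakaue [5] and Tang [6] obtain ratios that degrade with worst-case measures of dependence. Navidi et al. [7] give logarithmic approximations for minimum-cost covering over an explicit list of scenarios. Our bound keeps the ratio and the budget, and charges dependence additively.

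### B. Learning Submodular Policies

Ross et al. [8] and Foster and Rakhlin [9] learn to choose sets from a context, without adapting to measurements. Hu and Ghuge [10] obtain near-optimal regret for adaptive problems with independent items.

Two works are closest in spirit. Chen, Krause and Karbasi [11] learn marginal gains while selecting and bound their loss by an information gain, under a kernel model of the gains. Swamy et al. [12] study imitation of a privileged expert whose hidden context becomes identifiable. We assume neither a kernel model nor identifiability.

### C. Exploration via Regression

Our action rule adapts inverse gap weighting [13], [14], combining its first-order form [15] with a cap as in smooth regret [16]. Choosing among the $T$ best items comes from random greedy [17], [18]. Charging errors to mutual information follows Russo and Van Roy [19]. Dual total correlation is due to Han [20], and Austin [21] relates it to mixtures of product measures. Our lower bound uses a smoothed planted utility in the style of [22]. To our knowledge, the leave-one-out argument and the resulting upper and lower bounds are new.

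## III. Problem Formulation

### A. Framework

We consider the problem Hidden-Unc of [1], which has no travel constraint. There is a set $V$ of $n\ge T$ nodes and a world $\phi\sim P$ from a finite set. Node $v$ returns a measurement $y_v$ determined by $\phi$. We write $y_S=(y_v)_{v\in S}$, $y=y_V$ and $y_{-v}=y_{V\setminus\{v\}}$. We suppress the start node and its measurement, on which everything may be conditioned.

The utility is $F(S,\phi)$, with $F(\emptyset,\phi)=0$. Visiting $v$ after $S$ pays

$$\Delta(v\mid S,\phi)=F(S\cup\{v\},\phi)-F(S,\phi)\in[0,R].$$

Repeated visits are allowed and pay zero. Before step $t$, the history $\psi_t$ lists the nodes visited and their measurements, and $S_t$ is the set visited. A policy draws $v_t$ from $\psi_t$ and independent coins. Its value is $J(\pi)=\mathbb E F(S_{T+1},\phi)$, and $J^*=\max_\pi J(\pi)$.

We say that *rewards are observed* if the history also lists the rewards received. This holds automatically when $F(S,\phi)$ is determined by $y_S$, as for the number of cells covered.

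For a history $\psi$ with visited set $S$, the regression target is

$$g(\psi,v)=\mathbb E[\Delta(v\mid S,\phi)\mid\psi].$$

This is the one-step hallucinating oracle of [1]. The utility is *adaptive submodular* if $g(\psi',v)\le g(\psi,v)$ whenever $\psi'$ contains the node–measurement pairs of $\psi$. Logarithms are natural, and $\|a\|_{(T)}$ is the sum of the $T$ largest entries of $a\in\mathbb R_{\ge0}^V$.

### B. Three Classes of Problems

Each class comes with a benchmark $J^\circ\ge J^*$ and an information cost $\mathcal I$.

**Problem 1 (Adaptive submodular).** The utility is adaptive submodular under $P$. Set $J^\circ=J^*$ and $\mathcal I=0$.

This is the setting of (1). Here the proofs of (6) and (7) below use only $g\ge0$, so adaptive monotonicity can replace nonnegativity of individual rewards.

**Problem 2 (Hidden type).** Rewards are observed. There is a finite random variable $\theta$ such that $F(S,\phi)$ is determined by $(\theta,y_S)$, and $F$ is adaptive submodular under each $P(\cdot\mid\theta)$. Let $J^\circ$ be the optimal value of a policy that is told $\theta$, and set $\mathcal I=I(\theta;\phi)$.

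With $K$ types, $\mathcal I\le\log K$. If every $F(\cdot,\phi)$ is submodular and rewards are observed, we may take $\theta=\phi$ for any prior. Then $J^\circ$ is the clairvoyant optimum and $\mathcal I=H(\phi)$.

**Problem 3 (Arbitrary prior).** Every $F(\cdot,\phi)$ is submodular, and $F(S,\phi)$ is determined by $y_S$. Set $J^\circ=J^*$, and let $\mathcal I$ be the dual total correlation

$$\mathcal I=H(y)-\sum_{v\in V}H(y_v\mid y_{-v}).$$

This quantity is zero for independent measurements. It is at most $I(\theta;y)$ for any $\theta$ that makes them conditionally independent, because $H(y_v\mid y_{-v})\ge H(y_v\mid\theta)$ in that case.

## IV. Analysis Using an Informed Oracle

We compare the learner with an oracle that knows enough to bound the benchmark, and little enough for the learner to catch up. It appears only in the analysis.

**Definition 1 (Informed oracle).** For a fixed history $\psi$ with visited set $S$, let

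$$
h(\psi,v)=\begin{cases}
g(\psi,v)&\text{in Problem 1},\\
\mathbb E[\Delta(v\mid S,\phi)\mid\psi,\theta]&\text{in Problem 2},\\
\mathbb E[\Delta(v\mid S,\phi)\mid y_{-v}]&\text{in Problem 3}.
\end{cases}
$$

The third choice works because a policy's decision to visit $v$ cannot depend on $y_v$.

**Lemma 1.** *In each of Problems 1–3, every policy satisfies*

$$J^\circ-\mathbb EF(S_t,\phi)\le\mathbb E\|h(\psi_t,\cdot)\|_{(T)}\quad\text{for all }t\le T,\tag{2}$$

$$\sum_{t=1}^T\mathbb E\Big(\sqrt{h(\psi_t,v_t)}-\sqrt{g(\psi_t,v_t)}\Big)^2\le R\,\mathcal I.\tag{3}$$

*Proof:* See Appendix A.

## V. Approach

### A. Policy

Fix $\eta\in(0,1)$ and let $c=\eta T/n$. Given predictions $\hat g_v=\hat g(\psi,v)\ge0$, put

$$q_v=\min\Big\{1,\frac{c\lambda}{(\lambda-\hat g_v)_+}\Big\},\qquad\text{with }\lambda>0\text{ chosen so that }\sum_vq_v=T.$$

A zero denominator gives $q_v=1$. The policy $\pi_{\hat g}$ visits $v$ with probability $q_v/T$.

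The sum is continuous in $\lambda$ and tends to $\eta T<T$ as $\lambda\to\infty$. For small $\lambda$ it equals $n_++c(n-n_+)$, where $n_+$ counts the positive predictions. If this number is at least $T$, a solution exists. Otherwise take $\lambda=0$, set $q_v=1$ on positive predictions, and share the remaining mass equally among the other nodes. In both cases

$$c\le q_v\le1,\quad\sum_vq_v=T,\quad q_v(\lambda-\hat g_v)\le c\lambda\ \text{ with equality if }q_v<1.\tag{4}$$

**Lemma 2.** *Let $q$ satisfy (4). For any $g,h\in\mathbb R^V_{\ge0}$, put $D=\sum_vq_v(\sqrt{h_v}-\sqrt{g_v})^2$. Then*

$$
\begin{aligned}
\langle q,g\rangle&\ge\frac{1-\eta}{1+\eta}\|h\|_{(T)}-\frac{2D}c-\sqrt{5T}\,\|\hat g-g\|_2,\\
\langle q,g\rangle&\ge\frac{1-\eta}{(1+\eta)^3}\|h\|_{(T)}-\frac{2D}c-\frac6\eta\big\|\sqrt{\hat g}-\sqrt g\big\|_2^2.
\end{aligned}\tag{5}
$$

*Proof:* See Appendix B.

### B. Algorithm

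Training follows AggreVaTe, with $\pi_{\hat g}$ in place of the greedy policy and no oracle in the roll-in.

**Algorithm 1.** Start with any regressor $\hat g_1$. All regressors take values in $[0,R]$. For $i=1,\dots,N$:

1. Repeat $m$ times: draw a fresh world $\phi$, a uniform $t\in\{1,\dots,T\}$ and a uniform $v\in V$. Run $\pi_{\hat g_i}$ to reach $\psi_t$, and record $(\psi_t,v)$ with the label $\Delta(v\mid S_t,\phi)$.
2. Fit $\hat g_{i+1}$ to the data collected so far.

Return the policy $\hat\pi$ that picks $i$ uniformly and runs $\pi_{\hat g_i}$.

The best single $\pi_{\hat g_i}$ is at least as good as $\hat\pi$. Let $\nu_i$ be the law of $(\psi_t,v)$ in iteration $i$, and define

$$\varepsilon_{\rm sq}=\frac1N\sum_i\mathbb E_{\nu_i}(\hat g_i-g)^2,\qquad\varepsilon_{\rm H}=\frac1N\sum_i\mathbb E_{\nu_i}\big(\sqrt{\hat g_i}-\sqrt g\big)^2.$$

On the collected data, let $\varepsilon_{\rm class}$ be the average square loss of the best regressor in the class minus that of $g$. Let $\varepsilon_{\rm reg}$ be the average regret of the $\hat g_i$ against that best regressor.

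**Theorem 1.** *In each of Problems 1–3, Algorithm 1 satisfies both*

$$J(\hat\pi)\ge\Big(1-\frac1e-\eta\Big)J^\circ-\frac{2Rn\,\mathcal I}{\eta T}-\sqrt{5Tn\,\varepsilon_{\rm sq}},\tag{6}$$

$$J(\hat\pi)\ge\Big(1-\frac1e-3\eta\Big)J^\circ-\frac{2Rn\,\mathcal I}{\eta T}-\frac{6n\,\varepsilon_{\rm H}}{\eta}.\tag{7}$$

*With probability at least $1-\delta$,*

$$\varepsilon_{\rm sq}\le\varepsilon_{\rm class}+\varepsilon_{\rm reg}+O\Big(R^2\sqrt{\log(1/\delta)/(Nm)}\Big).$$

*Proof:* See Appendix C.

The algorithm does not use $\theta$ or $\mathcal I$, so the bounds hold for every valid choice of types simultaneously.

To compare with (1), take Problem 1 and $\eta=1/N$, so that $\eta J^*\le RT/N$. Then (6) replaces $2T$ by $\sqrt{5T}$ and removes the factor $\log T$. As in (1), regression errors are measured on the algorithm's own roll-ins, and $R^2$ may be absorbed into the $O(\cdot)$.

### C. Applications

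**Corollary 1 (Number of labels).** *Suppose $g$ belongs to a known finite class $\mathcal G$ of functions into $[0,R]$. With $m=1$ and a log-loss regressor,*

$$\mathbb EJ(\hat\pi)\ge\Big(1-\frac1e-3\eta\Big)J^\circ-\frac{Rn}\eta\Big(\frac{2\mathcal I}T+\frac{6\log|\mathcal G|}N\Big).$$

For example, take Problem 1 with $R=J^*=1$. Then $O(n\log|\mathcal G|/\eta^2)$ labels give the ratio $1-1/e-\eta$ in expectation. Making the sampling term of (1) this small takes on the order of $T^4n^2/\eta^4$ labels.

Next suppose that, in Problem 2, each training world is tagged with one of $K$ types. Also fit a regressor $\hat g^k$ for each type $k$. Let $A(\psi)$ be the union, over $k$, of the $T$ nodes with the largest $\hat g^k(\psi,\cdot)$. Apply the rule of Section V-A on $A(\psi)$, with $n$ replaced by $|A(\psi)|$. No tag is needed at test time. Define $\varepsilon'_{\rm sq}$ like $\varepsilon_{\rm sq}$, using $\hat g_i^\theta-h$ in place of $\hat g_i-g$.

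**Corollary 2 (Tagged types).** *This variant satisfies*

$$J(\hat\pi)\ge\Big(1-\frac1e-\eta\Big)J^\circ-\frac{2RK\log K}\eta-\sqrt{5Tn\,\varepsilon_{\rm sq}}-\sqrt{2Tn\,\varepsilon'_{\rm sq}}.$$

*Proofs:* See Appendix D.

## VI. Lower Bounds

### A. The Information Term

An *episodic learner* trains on independent worlds. In each it visits at most $T+1$ nodes and sees measurements only there. We also let it know the type of each training world, the utility of every set in that world, and the exact values $g(\psi,\cdot)$ at the histories it reaches. This includes Algorithm 1 and the one-step-reward algorithms of [1].

**Theorem 2.** *Let $c_0=10^{-6}$, and suppose*

$$0<\eta\le c_0,\qquad T\le c_0\eta n,\qquad K\ge n^2,\qquad n\log K\le\eta^2T^2.$$

*For every episodic learner using at most $2^{\eta T}$ episodes, there is an instance of Problem 2 with $K$ types and $R=1$ on which*

$$\mathbb EJ(\hat\pi)\le\Big(1-\frac1e-\eta\Big)J^*-c_0\frac{n\log K}{\eta T}.$$

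*Proof:* See Appendix E.

In this range, the information term of (6) is therefore optimal in $n,T,K$ and $\eta$ jointly. This holds even against the weaker benchmark $J^*$.

### B. The Regression Term

**Proposition 1.** *Let $n\ge4T$. For every rule that turns a regressor into a policy $\pi$, there are an instance of Problem 1 with $J^*>0$ and a regressor such that*

$$J(\pi)\le(1-1/e)J^*-\tfrac13\sqrt{Tn\,\varepsilon_{\rm sq}}.$$

*Proof:* Let a fixed set $G$ of $T$ nodes pay $R$ each, additively, and let the other nodes pay zero. Then $J^*=RT$. The regressor $\hat g\equiv0$ has $\varepsilon_{\rm sq}\le R^2T/n$ under any roll-in, so $\sqrt{Tn\varepsilon_{\rm sq}}\le RT$. This regressor does not depend on $G$. Averaged over a uniform $G$, the policy earns at most $RT^2/n\le RT/4$. Finally, $1-1/e-1/4>1/3$. ∎

## VII. Discussion and Future Work

### A. When is the guarantee informative?

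For fixed $\eta$, the information term is small when the benchmark is worth many more than $n\mathcal I/T$ maximal rewards, or many more than $K\log K$ with tagged types. This suits priors whose dependence comes from a few latent variables. If strong local correlations make $\mathcal I$ of order $n$, the bound says nothing.

Problems 2 and 3 also need observed rewards. They apply to coverage with a fixed normalizer, whereas the experiments of [1] normalize by the unseen number of occupied cells.

### B. What remains open?

We do not treat travel constraints. Theorem 2 does not apply to learners that read every measurement of a training world, and it requires $K\ge n^2$. We do not know the exact cost for small $K$, or whether the bound for Problem 3 is tight.

## Appendix A: Proof of Lemma 1

We omit $\phi$ from $F$ and $\Delta$. For distributions $P_1,P_2$ on a finite set and a function $r$ into $[0,R]$,

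$$\Big(\sqrt{\mathbb E_{P_1}r}-\sqrt{\mathbb E_{P_2}r}\Big)^2\le\sum_or(o)\Big(\sqrt{P_1(o)}-\sqrt{P_2(o)}\Big)^2\le R\,\mathrm{KL}(P_1\|P_2).\tag{8}$$

The first step is the triangle inequality for the vectors $\sqrt{rP_1}$ and $\sqrt{rP_2}$. The second is the standard bound of squared Hellinger distance by KL divergence.

**Problem 1.** Inequality (3) is trivial. For (2) we follow [4]. Let $S^*$ be the set visited by a deterministic optimal policy $\pi^*$, run from scratch in the same world. Running the given policy after $\pi^*$ adds nonnegative expected rewards, so $J^*\le\mathbb EF(S^*\cup S_t)$.

Now condition on $\psi_t$ and add the nodes of $S^*$ to $S_t$ in the order chosen by $\pi^*$. When $v$ is chosen, the combined history $\psi'$ contains $\psi_t$ and determines that choice. The expected gain is thus $g(\psi',v)\le g(\psi_t,v)$. Hence

$$\mathbb E[F(S^*\cup S_t)-F(S_t)\mid\psi_t]\le\sum_v\Pr(v\in S^*\mid\psi_t)\,g(\psi_t,v)\le\|g(\psi_t,\cdot)\|_{(T)},$$

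since these probabilities lie in $[0,1]$ and sum to at most $T$.

**Problem 2.** Given $\theta$, rewards are functions of measurements. The preceding argument therefore applies under $P(\cdot\mid\theta)$, with $h$ in place of $g$. Averaging over $\theta$ gives (2).

Let $o_t$ be the measurement and reward received at step $t$. Apply (8) to the laws of $o_t$ given $(\psi_t,v_t,\theta)$ and given $(\psi_t,v_t)$. The $t$-th term of (3) is then at most $R\,I(\theta;o_t\mid\psi_t,v_t)$. Since $v_t$ is independent of $\theta$ given $\psi_t$, the chain rule shows that these informations sum to $I(\theta;\psi_{T+1})$. By data processing, this is at most $I(\theta;\phi)$.

**Problem 3.** Take $S^*$ as in Problem 1. Monotonicity and submodularity give

$$F(S^*)\le F(S_t)+\sum_{v\notin S_t}\mathbf 1\{v\in S^*\}\,\Delta(v\mid S_t).$$

If two worlds agree on $y_{-v}$, the runs of $\pi^*$ in them agree until $v$ is chosen. So $\mathbf 1\{v\in S^*\}$ is a function of $y_{-v}$.

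Given $\psi_t$, the world follows the prior conditioned on $y_{S_t}$, and $y_{S_t}$ is part of $y_{-v}$ for $v\notin S_t$. By the tower property,

$$\mathbb E[\mathbf 1\{v\in S^*\}\Delta(v\mid S_t)\mid\psi_t]=\mathbb E[\mathbf 1\{v\in S^*\}h(\psi_t,v)\mid\psi_t].$$

Summing over $v$ and using $|S^*|\le T$ proves (2).

For (3), list the nodes as $w_1,\dots,w_n$ in order of first visit, followed by the unvisited nodes in a fixed order. Put

$$\ell_j=\log\frac{P(y_{w_j}\mid y_{-w_j})}{P(y_{w_j}\mid y_{w_1},\dots,y_{w_{j-1}})},$$

where the conditionals are those of the prior with the indices held fixed.

The node $w_j$ is determined by earlier measurements and independent coins. Hence $\mathbb E\ell_j$ is the expected KL divergence between these two laws of $y_{w_j}$. The reward at the first visit to $w_j$ is a function of $y_{w_j}$ and the earlier measurements. By (8), that visit contributes at most $R$ times this divergence. Repeated visits have $h=g=0$. So the left side of (3) is at most $R\sum_j\mathbb E\ell_j$.

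For any order, the denominators multiply to $P(y)$ and the numerators to $\prod_vP(y_v\mid y_{-v})$. Therefore $\sum_j\mathbb E\ell_j=H(y)-\sum_vH(y_v\mid y_{-v})$. ∎

## Appendix B: Proof of Lemma 2

Let $W=\lambda T+\sum_v(\hat g_v-\lambda)_+$. By (4), $\hat g_v>\lambda$ forces $q_v=1$. Thus

$$\langle q,\hat g\rangle=\lambda T+\sum_vq_v(\hat g_v-\lambda)\ge W-nc\lambda\ge(1-\eta)W.$$

Put $w_v=1+c/q_v\le2$. If $q_v=1$, then $w_v\le1+\eta$. If $q_v<1$, then $\hat g_v\le\lambda$ and $(c/q_v)\lambda=\lambda-\hat g_v$, so $w_v\hat g_v\le\lambda$. In either case $w_v\hat g_v\le(1+\eta)\max\{\hat g_v,\lambda\}$.

Let $U$ index the $T$ largest entries of $h$. Then

$$\sum_{v\in U}w_v\hat g_v\le(1+\eta)W\le\frac{1+\eta}{1-\eta}\langle q,\hat g\rangle.\tag{9}$$

We use the inequality $(a+b)^2\le(1+s)a^2+(1+1/s)b^2$ for $s>0$. Take $a=\sqrt{g_v}$, $b=\sqrt{h_v}-\sqrt{g_v}$ and $s=c/q_v$. Since $1+q_v/c\le2q_v/c$, summing over $U$ gives

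$$\|h\|_{(T)}\le\sum_{v\in U}w_vg_v+\frac{2D}c.\tag{10}$$

**Square loss.** Write $\hat g-g=d^+-d^-$ for the positive and negative parts. As $\|q\|_2^2\le T$, Cauchy–Schwarz gives

$$\sum_{v\in U}w_vg_v\le\sum_{v\in U}w_v\hat g_v+2\sqrt T\|d^-\|_2,\qquad\langle q,\hat g\rangle\le\langle q,g\rangle+\sqrt T\|d^+\|_2.$$

Combine these with (9) and (10), and multiply by $(1-\eta)/(1+\eta)\le1$. The first inequality of (5) follows from $\|d^+\|_2+2\|d^-\|_2\le\sqrt5\,\|\hat g-g\|_2$.

**Hellinger loss.** Let $\sigma=\sqrt{\hat g}-\sqrt g$. The same quadratic inequality with $s=\eta$ gives

$$g_v\le(1+\eta)\hat g_v+2\sigma_v^2/\eta,\qquad\hat g_v\le(1+\eta)g_v+2\sigma_v^2/\eta.$$

By (9), together with $w_v\le2$ and $q_v\le1$,

$$\sum_{v\in U}w_vg_v\le\frac{(1+\eta)^2}{1-\eta}\Big((1+\eta)\langle q,g\rangle+\frac2\eta\|\sigma\|_2^2\Big)+\frac4\eta\|\sigma\|_2^2.$$

Insert this in (10) and multiply by $(1-\eta)/(1+\eta)^3$. ∎

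## Appendix C: Proof of Theorem 1

Fix one regressor $\hat g$ and run $\pi_{\hat g}$. Let $\Gamma_t=J^\circ-\mathbb EF(S_t,\phi)$ and $\rho=(1-\eta)/(1+\eta)$.

Given $\psi_t$, the node $v_t$ has law $q/T$ and is independent of $(\phi,\theta)$. Hence $\Gamma_t-\Gamma_{t+1}=\mathbb E\langle q,g(\psi_t,\cdot)\rangle/T$. Also, $\mathbb ED/T$ is the $t$-th term of (3), which we call $\kappa_t$. Taking expectations in the first inequality of (5) and using (2),

$$\Gamma_{t+1}\le\Big(1-\frac\rho T\Big)\Gamma_t+\frac{2\kappa_t}c+\frac{\sqrt{5T}}T\,\mathbb E\|(\hat g-g)(\psi_t,\cdot)\|_2.$$

The last two terms are nonnegative and $\Gamma_1=J^\circ$. Unrolling and applying (3),

$$J(\pi_{\hat g})\ge(1-e^{-\rho})J^\circ-\frac{2Rn\mathcal I}{\eta T}-\frac{\sqrt{5T}}T\sum_t\mathbb E\|(\hat g-g)(\psi_t,\cdot)\|_2.$$

Average over $\hat g_1,\dots,\hat g_N$. The average of $\mathbb E\|(\hat g_i-g)(\psi_t,\cdot)\|_2^2$ over $i$ and $t$ is $n\varepsilon_{\rm sq}$. By Jensen's inequality, the averaged last term is at most $\sqrt{5Tn\varepsilon_{\rm sq}}$.

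As a function of $\eta$, $e^{-\rho}$ has derivative $2e^{-\rho}/(1+\eta)^2$. This derivative is nonincreasing and equals $2/e$ at zero. Thus $e^{-\rho}\le1/e+\eta$, which proves (6).

For (7), use the second inequality of (5), with $\rho=(1-\eta)/(1+\eta)^3\ge1-4\eta$. The error terms average to $6n\varepsilon_{\rm H}/\eta$. By concavity,

$$1-e^{-\rho}\ge\rho(1-1/e)\ge1-1/e-3\eta.$$

Finally, consider an example from iteration $i$ with label $r$. The variable $(\hat g_i-r)^2-(g-r)^2$ lies in $[-R^2,R^2]$. Given earlier examples, its mean is $\mathbb E_{\nu_i}(\hat g_i-g)^2$. The average of these $Nm$ variables is $\varepsilon_{\rm class}+\varepsilon_{\rm reg}$. The Azuma–Hoeffding inequality gives the last claim. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Replace each label $r$ by a coin of bias $r/R$. Given $(\psi,v)$ and the earlier data, this coin has bias $g(\psi,v)/R$. Let $\hat g_i$ be the posterior mean over $\mathcal G$ under a uniform prior and this Bernoulli likelihood.

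The Bayes mixture assigns the coin sequence at least $1/|\mathcal G|$ times the probability that $g$ assigns it. Taking logarithms and expectations,

$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(g/R)\,\|\,\mathrm{Ber}(\hat g_i/R)\big)\le\log|\mathcal G|.$$

By (8), $\mathbb E\varepsilon_{\rm H}\le R\log|\mathcal G|/N$. Substitute this in (7). ∎

**Corollary 2.** Fix a history. Let $U$ and $\hat U$ index the $T$ largest entries of $h$ and $\hat g^\theta$. Then

$$\langle\mathbf 1_U-\mathbf 1_{\hat U},h\rangle\le\langle\mathbf 1_U-\mathbf 1_{\hat U},h-\hat g^\theta\rangle\le\sqrt{2T}\,\|h-\hat g^\theta\|_2.$$

Since $\hat U\subseteq A(\psi)$, restricting $h$ to $A(\psi)$ lowers $\|h\|_{(T)}$ by at most this amount. Apply Lemma 2 on $A(\psi)$, where $c=\eta T/|A(\psi)|\ge\eta/K$, and repeat Appendix C. The information term is at most $2KR\log K/\eta$. By Jensen's inequality, the restriction costs at most $\sqrt{2Tn\varepsilon'_{\rm sq}}$. ∎

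## Appendix E: Proof of Theorem 2

Set

$$\gamma=40\eta,\quad\mu=\frac{n\log K}{144\gamma^2T},\quad p=\frac\mu T,\quad p_0=(1-\gamma)p,\quad L=\Big\lceil\frac{8T^2}n\Big\rceil,\quad k=\lfloor\eta T\rfloor.$$

The hypotheses give

$$\gamma,p\le\tfrac12,\qquad\mu\ge\eta^{-2},\qquad\log K\le L\le\frac{9T^2}n\le9c_0\eta T.$$

They also give $n\le\eta^2T^2\le\eta^4n^2$. Hence $n\ge\eta^{-4}$ and $\eta T\ge\eta^{-2}$.

**Step 1: the instance.** There are $T$-subsets $G_\theta\subseteq V$, indexed by $\theta\in\mathbb Z_K$, with the following property:

$$\text{every }S\text{ with }|S|\le T\text{ has }|S\cap G_\theta|\ge L\text{ for fewer than }n\text{ values of }\theta.\tag{11}$$

To see this, draw the sets independently and uniformly. For a fixed $S$, one overlap reaches $L$ with probability at most

$$\binom TL(T/n)^L\le\Big(\frac{eT^2}{nL}\Big)^L\le e^{-L}\le\frac1K.$$

So $n$ overlaps do so with probability at most $1/n!$. A union bound over at most $2^n<n!$ sets $S$ proves (11).

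Let $\theta$ be uniform. Given $\theta$, nodes are independently *active*, with probability $p$ in $G_\theta$ and $p_0$ elsewhere. Let $x$ and $z$ count the active nodes of $S$ inside and outside $G_\theta$. Define

$$F(S,\phi)=\mu\big(1-\omega(x/\mu)\,e^{-z/\mu}\big),\qquad\omega(s)=\begin{cases}e^{-s}&s\le\eta,\\e^{-\eta}(1+\eta-s)_+&s>\eta.\end{cases}$$

The function $\omega$ is convex, nonincreasing and 1-Lipschitz, with values in $[0,1]$. So $0\le F\le\mu$, and the reward of an active node lies in $[0,1]$ and is nonincreasing in $x$ and $z$. By independence, $F$ is adaptive submodular given $\theta$.

A measurement reports whether the node is active, together with a symbol $\zeta_v\in\mathbb Z_K$. Rewards are observed. In the *null instance*, the symbols are uniform and independent of everything else. In *instance $C$*, for a $k$-set $C\subseteq V$, they are uniform subject to $\sum_{v\in C}\zeta_v=\theta$. Given $\theta$, symbols are independent of activity, so all of these are instances of Problem 2.

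**Step 2: the optimum in instance $C$.** A policy can visit $C$, compute $\theta$, and then visit $T-k$ nodes of $G_\theta$. The number $X$ of active nodes among the latter is $\mathrm{Bin}(T-k,p)$. Since $\omega(s)\le(1+\eta-s)_+$,

$$\mathbb E\,\omega(X/\mu)\le\eta+\frac kT+\frac{\sqrt{\mathrm{Var}X}}\mu\le3\eta.$$

Hence $J^*\ge(1-3\eta)\mu$, and

$$(1-1/e-\eta)J^*\ge(1-1/e-3\eta)\mu.\tag{12}$$

**Step 3: any policy in the null instance.** Run the policy in a surrogate experiment whose rewards come from $F_0=\mu(1-e^{-(x+z)/\mu})$. These rewards are functions of the measurements. The surrogate run and the true run coincide whenever the surrogate ends with $x\le\eta\mu$.

Let $E$ be the event that the surrogate run visits at least $L$ nodes of $G_\theta$. Let $\Pr_0$ be the law under which every node is active with probability $p_0$. Under $\Pr_0$ the visited set is independent of $\theta$, so (11) gives $\Pr_0(E)\le n/K\le K^{-1/2}$.

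Stop the run when it visits its $L$-th distinct node of $G_\theta$, or at the horizon. The event $E$ is decided by then. The likelihood ratio $\Lambda$ of the stopped run, relative to $\Pr_0$, has at most $L$ nontrivial factors. Each has conditional second moment $1+\chi^2$, where

$$\chi^2=\frac{(p-p_0)^2}{p_0(1-p_0)}\le4\gamma^2p.$$

Therefore $\mathbb E_0\Lambda^2\le e^{L\chi^2}\le e^{36\gamma^2\mu T/n}=K^{1/4}$. By Cauchy–Schwarz,

$$\Pr(E)=\mathbb E_0[\Lambda\mathbf 1_E]\le K^{-1/8}\le n^{-1/4}\le\eta.$$

Outside $E$, the count $x$ is at most the sum of $L$ independent $\mathrm{Ber}(p)$ variables. By the Chernoff bound, this sum reaches $\eta\mu$ with probability at most

$$\Big(\frac{epL}{\eta\mu}\Big)^{\eta\mu}\le e^{-\eta\mu}\le\eta.$$

So the two runs differ with probability at most $2\eta$.

In the surrogate, the expected number of nodes visited in $G_\theta$ is at most $L+\eta T\le T/2$. Given $\theta$ and the past, each new node is active with its prescribed probability. Thus

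$$\mathbb E(x+z)\le p_0T+\gamma pT/2=(1-\gamma/2)\mu.$$

Jensen's inequality gives $\mathbb EF_0\le\mu(1-e^{-1+\gamma/2})\le(1-1/e-7\eta)\mu$. Every policy in the null instance therefore has

$$J(\pi)\le(1-1/e-5\eta)\mu.\tag{13}$$

**Step 4: the learner does not find $C$.** In instance $C$, the symbols on any set not containing $C$ are independent and uniform, and independent of $\theta$ and the activities. The types, utilities and values of $g$ given to the learner are then the same as in the null instance. Hence the training episodes and one test episode can be coupled with those of the null instance until some episode visits all of $C$.

Choose $C$ uniformly. In the null instance the episodes are independent of $C$. Each contains $C$ with probability at most $((T+1)/n)^k\le(\eta/4)^k$. There are at most $2^{\eta T}+1\le4^k$ episodes, so the coupling fails with probability at most $\eta$.

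By (13), some $C$ has $\mathbb EJ(\hat\pi)\le(1-1/e-4\eta)\mu$. Comparing with (12), the shortfall is at least

$$\eta\mu=\frac{n\log K}{230400\,\eta T}\ge c_0\frac{n\log K}{\eta T}.\qquad∎$$
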